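\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dif}{\,\mathrm{d}}

\begin{document}
\title{\bf Arenas with Many Rounds:\\ Limit Laws and Efficient Ranking in the Swiss System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
In the arena model of Zhang and Sun, as in a Swiss tournament, each player meets a random opponent with the same win/loss record. We determine what such a competition reveals about strengths when games are noisy and the number $T$ of rounds is large. First, the score of a player of given strength obeys a Gaussian local limit theorem on the scale $T^{1/4}$, with an explicit variance. Second, the final standings have errors of order $T^{-1/4}$ under every tie-break, whereas random pairing gives $T^{-1/2}$. Third, the loss can be fully repaired. Ranking by a fixed weighted sum of running scores gives errors of order $T^{-1/2}$ and attains the information bound in both the Thurstone and the Bradley--Terry model, although the rule uses neither model. Fourth, the ranking results hold for $N$ players whenever $T\to\infty$ and $T=N^{o(1)}$. The proofs rest on a comparison principle and a Liouville theorem for a nonlinear Fokker--Planck equation.

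\noindent{\bf AMS 2020 subject classification:} 60F05, 60K35, 62F07, 62F15.\\
\noindent{\bf Keywords:} paired comparisons, arena model with fluctuations, Swiss system, local limit theorem, Bayesian inference, asymptotic efficiency.

\section{Introduction}

Paired comparisons are usually described by the models of Thurstone \cite{Th} and of Bradley and Terry \cite{BT}; see Aldous \cite{Al} for a survey. Most of their theory assumes that the schedule does not depend on the results. In a Swiss tournament it does, because each round pairs players with equal records. Zhang and Sun \cite{ZS} idealized this rule for a large population and called it an \emph{arena}. When the stronger player always wins, they found a recursion for the distribution of strength given the record, and derived Bayesian predictions from it. When results are noisy, or in their terms have \emph{fluctuations}, they treated runs of a single round and left prediction in longer arenas open.

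The accuracy of the Swiss system has otherwise been studied mainly by simulation. Sziklai, Bir\'o and Csat\'o \cite{SBC} found it the most accurate of the common formats for a given number of games; see also \cite{CS,SCL}. Hua \cite{Hua} found that it often does no better than random pairing. The closest rigorous work concerns other rules. Leighton and Plaxton \cite{LP} analysed a noiseless tournament that pairs players with identical sequences of results. Jabin and Junca \cite{JJ} and Nozawa \cite{No} studied Elo ratings when opponents have similar ratings. We know of no limit law, or even order of magnitude, for the error of a noisy Swiss tournament. We therefore ask the following questions.
\begin{enumerate}[(Q-1)]
\item What record does a player of given strength obtain in a long arena with fluctuations?
\item How accurate are the final standings?
\item Can the records yield an optimal ranking without a rating system?
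\item Do the answers hold for finitely many players?
\end{enumerate}

Let strengths have distribution function $F$ and density $p$, and let $\Phi,\varphi$ be their standard normal counterparts. Let a small advantage $h$ in strength give winning probability $(1+\lambda h+o(h))/2$. Write $S_t$ for wins minus losses after $t$ rounds, and put $z=\Phi^{-1}(F(x))$. Our answer to (Q-1) is a local form of the following limit for a player of strength $x$ (Theorem \ref{t:llt}):
\[
\frac{S_T-\sqrt T z}{T^{1/4}}\Longrightarrow N\Bigl(0,\frac{p(x)}{2\lambda\varphi(z)}\Bigr).
\]
Measure ranks as fractions of the population, so that the true rank is $F(x)$. Our answers to (Q-2) and (Q-3) are Corollary \ref{c:post} and Theorem \ref{t:eff}:
\begin{align*}
T^{1/4}\bigl(\text{rank by }S_T-F(x)\bigr)&\Longrightarrow N\Bigl(0,\frac{p(x)\varphi(z)}{2\lambda}\Bigr),\\
T^{1/2}\Bigl(\text{rank by }\sum_{t\le T}\frac{S_t}{\sqrt t}-F(x)\Bigr)&\Longrightarrow N\Bigl(0,\frac{p(x)^2}{\lambda^2}\Bigr).
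\end{align*}
So the usual standings are eventually worse than those from random pairing, by an unbounded factor. Yet in the Thurstone and Bradley--Terry models the last variance cannot be improved, even by an organizer who knows all the other strengths and chooses opponents freely. Theorem \ref{t:fin} answers (Q-4).

The exponent has a simple explanation. Scores are binomial across the population, so a player belongs near the score $\sqrt t z$. At a distance $y$ from it, his opponents differ from him in strength by order $y/\sqrt t$. This weak restoring force balances the noise when $y$ is of order $t^{1/4}$. Thus $S_t/\sqrt t$ resembles a stochastic approximation with step $t^{-1/2}$, and our remedy follows the averaging principle of Polyak and Juditsky \cite{PJ}. Time averages of Elo ratings under a prescribed pairing law are studied in \cite{OZ}.

The difficulty is that the restoring force is a conditional expectation under the unknown law itself. We first localize that law by comparison with a shock profile of Burgers' equation, in the spirit of \cite{Hip}. We then classify its scaling limits. They solve an analogue of the projected Langevin equation of Conforti, Lacker and Pal \cite{CLP}, and we use their idea of a projected logarithmic Sobolev inequality. Our marginals are Lebesgue measures rather than probability measures, and we prove the inequality that we need directly.

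Section 2 defines the model. Section 3 proves concentration of scores, and Section 4 proves the local limit theorem. Section 5 treats running scores, and Section 6 treats finite populations. Section 7 gives applications to prediction and tournament design. The classification of scaling limits is proved in Appendix A.

\section{Arenas with many rounds}

\subsection{Assumptions}

(A1) Strengths are independent, with distribution function $F$. Their density $p$ is positive and continuous on an open interval $\Theta$ and vanishes outside it.

(A2) A player of strength $x$ beats one of strength $x'$ with probability $(1+b(x-x'))/2$, independently of the past. The function $b:\mathbb R\to(-1,1)$ is odd, nondecreasing and continuously differentiable, and $\lambda=b'(0)>0$. The Fisher information of one game, $\iota=b'^2/(1-b^2)$, is bounded.

(A3) The population is infinite, and each opponent is drawn at random from the players with the same score. Precisely, a player has strength $X\sim F$ and initial score $S_0=0$. Given $X=x$, the score is a Markov chain with steps $\pm1$, whose mean step from $s$ at time $t$ is
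\begin{equation}\label{e:drift}
a_t(x,s)=\E\bigl[b(x-X)\mid S_t=s\bigr].
\end{equation}
This defines the law of $(X,S_0,\dots,S_t)$ by induction on $t$.

The arena of \cite{ZS} with coefficient of fluctuations $\rho$ is the Thurstone case $b(x)=2\Phi(x/\rho)-1$, where $\lambda=\sqrt{2/\pi}/\rho$. The Bradley--Terry case is $b(x)=\tanh(x/2)$. The \emph{arena without fluctuations} has $b=\operatorname{sign}$ in place of (A2), and is considered only where we say so. In an $m$-$n$ arena, a player stops at $m$ wins or $n$ losses. No path to an interior state meets this boundary, so the $m$-$n$ arena is a stopped version of our chain.

\subsection{Notation and basic properties}

Write $\PP_x$ for the law given $X=x$, and put $p_t(s|x)=\PP_x(S_t=s)$. A score at time $t$ has the parity of $t$. Define
\[
z(x)=\Phi^{-1}(F(x)),\qquad \kappa(x)=\frac{\lambda}{z'(x)}=\frac{\lambda\varphi(z(x))}{p(x)},\qquad \sigma_t(x)^2=\frac{\sqrt t}{2\kappa(x)}.
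\]
Throughout, $K$ is an arbitrary compact subset of $\Theta$. A sequence is \emph{negligible} if it is $O(t^{-j})$ for every $j$. The symbols $C$ and $\omega_t$ denote a positive constant and a negligible sequence. They may depend on $p,b,K$ and may change from line to line.

\begin{lemma}\label{l:basic}
With or without fluctuations, the following hold.

(1) $S_t$ has the law of a simple random walk at time $t$.

(2) For $x\le x'$, the chains under $\PP_x$ and $\PP_{x'}$ can be coupled so that $S_t\le S'_t$ for all $t$.
\end{lemma}

\begin{proof}
Since $b$ is odd, $\E[a_t(X,s)\mid S_t=s]=0$, which gives (1). For (2), drive both chains by the same uniform variables. They cannot cross without meeting, and $a_t(x,s)\le a_t(x',s)$.
\end{proof}

Put $\pi_t(s)=\PP(S_t=s)$ and $\Pi_t(s)=\PP(S_t<s)$. Uniformly in $s$,
\begin{gather}
\pi_t(s)=2t^{-1/2}\bigl(\varphi(s/\sqrt t)+o(1)\bigr),\qquad \Pi_t(s)=\Phi(s/\sqrt t)+O(t^{-1/2}),\label{e:bin}\\
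\min\{\PP(S_t\le s),\PP(S_t\ge s)\}\le C\sqrt t\,\pi_t(s).\label{e:haz}
\end{gather}
For \eqref{e:haz}, note that $\PP(S_t\le s)/\pi_t(s)$ increases in $s$ by log-concavity, and is $O(\sqrt t)$ at the centre.

\section{Concentration of scores}

We bound the mass of strong players who have low scores. Fix $\eta\in(0,1/10)$ with $F(K)\subset[4\eta,1-4\eta]$, and let $T$ be large. Put $\epsilon=T^{-1/4}$. For $u\in[\eta,1-\eta]$ define
\[
\theta_u(x)=\min\Bigl\{1,\Bigl(\frac12+\frac{F(x)-u}{\epsilon}\Bigr)_+\Bigr\},\qquad A_t(u,s)=\E[\theta_u(X);S_t<s].
\]
Since $p$ is locally bounded and $b'(0)>0$, there is $c_0>0$ such that $c=c_0\epsilon$ satisfies
\begin{equation}\label{e:coer}
b(x-x')\ge c\bigl(\theta_u(x)-\theta_u(x')\bigr)\qquad(x>x').
\end{equation}
Without fluctuations we take $\epsilon=T^{-1/2}$ and $c=1/4$, and \eqref{e:coer} again holds. In both cases $c\le1/4$, and $\delta=2c\epsilon$ is a constant multiple of $T^{-1/2}$.

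Players near the threshold $u$ are hardly sorted by their games. The next lemma pays for this by moving the threshold slightly.

\begin{lemma}\label{l:step}
Let $u\in[2\eta,1-2\eta]$ and $s\equiv t\pmod 2$. There is $r\in[0,1]$ such that, with $\gamma=\frac12+c(r-\frac12)$ and $\delta'=\gamma\delta/(1-\gamma)\le2\delta$,
\begin{equation}\label{e:step}
A_{t+1}(u,s)\le\gamma A_t(u-\delta,s+1)+(1-\gamma)A_t(u+\delta',s-1)-\tfrac c2\pi_t(s)r^2.
\end{equation}
\end{lemma}

\begin{proof}
For any $s$, the function $G(v)=\PP(S_t<s\mid F(X)=v)$ is nonincreasing by Lemma \ref{l:basic}. Also $\partial_uA_t(u,s)=-\epsilon^{-1}\int_{u-\epsilon/2}^{u+\epsilon/2}G$. Hence $A_t$ is convex in $u$, which settles the case $\pi_t(s)=0$.

Otherwise let $\E'$ denote expectation given $S_t=s$, and put
\[
q=\E'\theta_u(X),\qquad r=\E'\theta_{u-\delta}(X),\qquad \Psi=\E'[\theta_u(X)a_t(X,s)].
\]
Symmetrizing over the two opponents and using \eqref{e:coer} gives
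\[
\Psi\ge c\Var'\theta_u(X)=cq(1-q)-c\,\E'[\theta_u(1-\theta_u)].
\]
Now $\theta_{u-\delta}-\theta_u\ge2c\theta_u(1-\theta_u)$, and $q(1-q)\ge r(1-r)-(r-q)$. Thus $\Psi\ge cr(1-r)-(r-q)$, that is, $(q-\Psi)/2\le\gamma r-cr^2/2$. It follows that
\[
A_{t+1}(u,s)=A_t(u,s-1)+\pi_t(s)\frac{q-\Psi}{2}\le A_t(u,s-1)+\pi_t(s)\Bigl(\gamma r-\frac c2r^2\Bigr).
\]
By convexity, $A_t(u,s-1)\le\gamma A_t(u-\delta,s-1)+(1-\gamma)A_t(u+\delta',s-1)$. Finally, $A_t(u-\delta,s-1)+\pi_t(s)r=A_t(u-\delta,s+1)$.
\end{proof}

\begin{thm}\label{t:conc}
For all $x\in K$, $k\ge0$ and $T\ge1$,
\[
\PP_x\bigl(|S_T-\sqrt Tz(x)|>kT^{1/4}\bigr)\le Ce^{-k/C}+\omega_T.
\]
Without fluctuations the same bound holds with $k$ in place of $kT^{1/4}$.
\end{thm}

\begin{proof}
Let $t_0=T-\lfloor T^{4/5}\rfloor\le t<T$, and take $u,s,r$ as in Lemma \ref{l:step}. Put $\pi=\pi_t(s)$ and $v=\Pi_{t+1}(s)$, so that $\Pi_t(s\pm1)=v\pm\pi/2$. Let $(\Delta_u,\Delta_v)$ equal $(-\delta,\pi/2)$ with probability $\gamma$, and $(\delta',-\pi/2)$ otherwise. Then
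\[
\E\Delta_u=0,\qquad \E\Delta_v=c\pi(r-\tfrac12),\qquad \E\Delta_u\Delta_v=-\gamma\delta\pi.
\]
For a function $B(u,v)$, write $\mathcal TB=\E B(u+\Delta_u,v+\Delta_v)-c\pi r^2/2$. This is the right side of \eqref{e:step} in the coordinates $(u,v)$. We apply it to two functions, using
\begin{equation}\label{e:leg}
(r-\tfrac12)h-\tfrac12r^2\le-\tfrac12h(1-h)\qquad(h\in\mathbb R).
\end{equation}

The first function is $B^0=(1-u)v$. For large $T$,
\begin{equation}\label{e:B0}
\mathcal TB^0-B^0\le-\tfrac c2\pi u(1-u)+\delta\pi\le-\tfrac14\eta c\pi.
\end{equation}
The second is $B^1=\psi(v-u)$, where $\psi(w)=\ell\log(1+e^{w/\ell})$, $\ell=L\epsilon$, and $L$ is a large constant. We have $\psi'(1-\psi')=\ell\psi''$ and $|\psi'''|\le\psi''/\ell$. Also $|\Delta_v-\Delta_u|\le CT^{-1/2}\le\ell$. Taylor's formula and \eqref{e:leg} give
\[
\mathcal TB^1-B^1\le\bigl(-\tfrac12c\pi\ell+C/T\bigr)\psi''(v-u),
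\]
with $C$ independent of $L$. If $v\in[\eta,1-\eta]$, then $\pi\ge T^{-1/2}/C$ by \eqref{e:haz}, so the bracket is negative for large $L$. Otherwise $|v-u|\ge\eta$ and $\psi''\le e^{-\eta/\ell}/\ell$. In either case,
\begin{equation}\label{e:B1}
\mathcal TB^1-B^1\le e^{-\eta/\ell}.
\end{equation}

Put $\Lambda=\log^2T$ and $\beta_t=(1-c_1c/\sqrt T)^{t-t_0}$, where $c_1>0$ is small. Define
\begin{align*}
Q_t(u)&=e^{2\Lambda^2\delta^2(t-t_0)}\bigl(e^{\Lambda(2\eta-u)}+e^{\Lambda(u-1+2\eta)}\bigr),\\
B_t&=\beta_tB^0+(1-\beta_t)B^1+Q_t(u)+(t-t_0)e^{-\eta/\ell}.
\end{align*}
Hoeffding's lemma gives $\E Q_t(u+\Delta_u)\le Q_{t+1}(u)$. By \eqref{e:haz},
\[
B^0-B^1\le(1-u)v-(v-u)_+\le\min(v,1-v)\le C\sqrt T\pi.
\]
So $(\beta_t-\beta_{t+1})(B^0-B^1)\le\beta_t\eta c\pi/4$ when $c_1$ is small. Together with \eqref{e:B0} and \eqref{e:B1}, this shows that $\mathcal TB_t\le B_{t+1}$.

We claim that $A_t(u,s)\le B_t(u,\Pi_t(s))$ for $t_0\le t\le T$, $u\in[\eta,1-\eta]$ and $s\equiv t+1\pmod2$. At time $t_0$ we have $A_t\le B^0$, because $\theta_u(x)$ increases and $\PP_x(S_t<s)$ decreases in $x$. For $u\notin[2\eta,1-2\eta]$ the claim holds because $Q_t\ge1$. For the other $u$ it follows by induction from Lemma \ref{l:step}.

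Now $\beta_T\le\exp(-T^{1/20}/C)$ and $\Lambda^2\delta^2(T-t_0)\to0$. Hence
\[
A_T(u,s)\le\psi(\Pi_T(s)-u)+\omega_T\qquad(3\eta\le u\le1-3\eta).
\]
Take $u=F(x)-3\epsilon/2$. Then $\theta_u=1$ at all quantiles in $[F(x)-\epsilon,F(x)]$, so monotonicity gives $\epsilon\PP_x(S_T<s)\le A_T(u,s)$. Since $\psi(w)\le\ell e^{w/\ell}$,
\[
\PP_x(S_T<s)\le C\exp\bigl((\Pi_T(s)-F(x))/\ell\bigr)+\omega_T.
\]
For $s=\sqrt T(z(x)-k\epsilon)+O(1)$, the exponent is at most $C-\min(k,1/\epsilon)/C$ by \eqref{e:bin}. This bounds the lower tail. The upper tail follows in the same way from
\[
\E[1-\theta_u(X);S_T>s]=A_T(u,s)-(\Pi_T(s)-u)\le\psi(u-\Pi_T(s))+\omega_T.\qedhere
\]
\end{proof}

We note one consequence of Theorem \ref{t:conc} and monotonicity. If $J$ is a bounded interval, then $\PP_x(S_t/\sqrt t\in J)\le\omega_t$ for all $x$ with $z(x)$ at distance at least $1$ from $J$. When conditioning on such scores, we may therefore discard strengths outside a compact set.

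\section{Limit laws in the infinite case}

We first show that the laws $p_t(\cdot|x)$ are regular on the scale $t^{1/4}$.

\begin{lemma}\label{l:reg}
For $x\in K$ and $t-\sqrt t\le t'\le t$,
\begin{align}
t^{1/4}p_t(s|x)&\le C\exp\Bigl(-\frac{|s-\sqrt tz(x)|}{Ct^{1/4}}\Bigr)+\omega_t,\label{e:tail}\\
t^{1/4}|p_t(s|x)-p_{t'}(s'|x)|&\le C\Bigl(\frac{|s-s'|}{t^{1/4}}\Bigr)^{1/3}+C\Bigl(\frac{t-t'}{\sqrt t}\Bigr)^{1/6}.\label{e:hol}
\end{align}
\end{lemma}

\begin{proof}
We may assume that $t$ is large. Suppress $x$, and let $I_k=\sqrt tz(x)+t^{1/4}[k,k+1)$ for $k\in\mathbb Z$. We have $|b(x-x')|\le C\min(1,|z(x)-z(x')|)$. For $|k|\le t^{1/4}$, Jensen's inequality and Theorem \ref{t:conc} give
\[
\sum_{s\in I_k}\pi_t(s)a_t(s)^4\le C\,\E\bigl[\min(1,|z(X)-z(x)|)^4;S_t\in I_k\bigr]\le Ct^{-5/4}(1+|k|)^4.
\]
By \eqref{e:bin}, $\sum_{I_k}a_t^4\le Ct^{-3/4}(1+|k|)^4$. For larger $|k|$ this holds because $|a_t|\le1$. Put $M_t=\max_{j\le t}j^{1/4}\|p_j\|_\infty$. By Cauchy--Schwarz and Theorem \ref{t:conc},
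\begin{equation}\label{e:flux}
\|a_tp_t\|_2^2\le\|p_t\|_\infty^{3/2}\sum_k\Bigl(\sum_{I_k}a_t^4\Bigr)^{1/2}\Bigl(\sum_{I_k}p_t\Bigr)^{1/2}\le CM_t^{3/2}t^{-3/4}.
\end{equation}

Define $\mathsf Pg(s)=\frac12(g(s-1)+g(s+1))$ and $\mathsf Dg(s)=\frac12(g(s-1)-g(s+1))$. Then
\begin{equation}\label{e:fwd}
p_{t+1}=\mathsf Pp_t+\mathsf D(a_tp_t).
\end{equation}
The Fourier multiplier of $\mathsf P^j\mathsf D$ has modulus $|\cos^j\theta\sin\theta|$, so its kernel has $\ell^2$ norm at most $C(1+j)^{-3/4}$. Iterating \eqref{e:fwd} and using \eqref{e:flux}, we obtain
\begin{equation}\label{e:duh}
t^{1/4}\|p_t-\mathsf P^kp_{t-k}\|_\infty\le C(k/\sqrt t)^{1/4}M_t^{3/4}\qquad(k\le2\sqrt t).
\end{equation}
For $k=\lceil\sqrt t\rceil$ we have $\|\mathsf P^kp_{t-k}\|_\infty\le Ct^{-1/4}$. Thus $M_t\le C+CM_t^{3/4}$, and $M_t$ is bounded.

An even shift $d$ changes the kernel of $\mathsf P^k$ by at most $C|d|/\sqrt k$ in $\ell^1$. For $|d|\le t^{1/4}$, take $k=\lceil\sqrt t(|d|/t^{1/4})^{4/3}\rceil$ in \eqref{e:duh}. This proves \eqref{e:hol} for $t'=t$, the case of larger $|d|$ being trivial. Taking $k=t-t'$ in \eqref{e:duh} then proves \eqref{e:hol} in general.

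Finally, suppose that $t^{1/4}p_t(s)=\mu$. By \eqref{e:hol}, the scores within $t^{1/4}$ of $s$ carry mass at least $\mu^4/C$. Theorem \ref{t:conc} now gives \eqref{e:tail}.
\end{proof}

The next theorem identifies the possible scaling limits. Its variables $\tau,\xi,y$ stand for rescaled time, strength and score.

\begin{thm}\label{t:liou}
Let $f(\tau,\xi,y)$ be measurable on $(-\infty,0]\times\mathbb R^2$ and continuous in $(\tau,y)$. Put $m(\tau,y)=\int\xi f\dif\xi$. Assume that

{\rm(L1)} $0\le f\le Ce^{-|y-\xi|/C}$ and $\int f\dif y=\int f\dif\xi=1$;

{\rm(L2)} $\iint_{y<r<\xi}f=\iint_{\xi<r<y}f$ for all $\tau$ and $r$;

{\rm(L3)} $2\partial_\tau f=\partial_y^2f-\partial_y((\xi-m)f)$ in distributions, for every $\xi$.

\noindent Then $f(\tau,\xi,y)=\varphi(y-\xi)$ for almost every $\xi$.
\end{thm}

\begin{proof}
The proof is given in Appendix A.
\end{proof}

\begin{thm}\label{t:llt}
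Uniformly in $x\in K$ and $s\equiv T\pmod2$,
\[
p_T(s|x)=\frac{2}{\sigma_T(x)}\,\varphi\Bigl(\frac{s-\sqrt Tz(x)}{\sigma_T(x)}\Bigr)+o(T^{-1/4}).
\]
The sum over $s$ of the absolute errors also tends to zero.
\end{thm}

\begin{proof}
Take any sequence $T\to\infty$ and strengths $x_T\to x_0\in K$. Put $\sigma=\sigma_T(x_T)$. Given $(\tau,\xi,y)$, let $t=T+\lceil\sigma^2\tau\rceil$, and define $x(\xi)$ by
\[
z(x(\xi))=z(x_T)+\sigma\xi/\sqrt T.
\]
Let $s$ be a point of $t+2\mathbb Z$ nearest to $\sqrt Tz(x_T)+\sigma y$, and set $f_T(\tau,\xi,y)=\frac\sigma2p_t(s|x(\xi))$. Note that $\sqrt t-\sqrt T=O(1)$ for bounded $\tau$.

The function $\xi\mapsto\PP_{x(\xi)}(S_t\le s)$ is monotone. By Helly's theorem, along a subsequence it converges for every $\xi$ and all rational $\tau,y$. For each $\xi$, Lemma \ref{l:reg} makes $f_T(\cdot,\xi,\cdot)$ precompact for locally uniform convergence, with continuous limit points. These limit points have the same distribution functions, so they coincide. Thus $f_T\to f$ for every $\xi$. By \eqref{e:tail}, $f\le Ce^{-|y-\xi|/C}$ and $\int f\dif y=1$.

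By Bayes' formula and \eqref{e:bin}, the conditional density of the rescaled strength given $S_t=s$ is
\begin{equation}\label{e:bayes}
(1+o(1))\frac{\varphi(z(x(\xi)))}{\varphi(z(x_0))}f_T(\tau,\xi,y).
\end{equation}
Up to negligible mass it is dominated as in \eqref{e:tail}. Hence $\int f\dif\xi=1$, and (L1) holds.

The definition of $\sigma$ gives $\sigma b(x(\xi)-x(\xi'))\to(\xi-\xi')/2$. Dominated convergence in \eqref{e:drift} then gives $\sigma a_t(x(\xi),s)\to(\xi-m(\tau,y))/2$, locally uniformly in $(\tau,y)$. Summing \eqref{e:fwd} against a smooth test function yields (L3).

For (L2), put $s^*=\sqrt Tz(x(r))$. By \eqref{e:bin},
\[
\PP(X>x(r),S_t<s^*)-\PP(X\le x(r),S_t\ge s^*)=\Pi_t(s^*)-F(x(r))=O(T^{-1/2}).
\]
Multiply by $\sqrt T/(\sigma\varphi(z(x_0)))$. The two terms on the left converge to the integrals in (L2), and the right side tends to zero.

Theorem \ref{t:liou} now gives $f=\varphi(y-\xi)$ for almost every $\xi$. Since $\int_{-\infty}^yf$ is monotone in $\xi$, this holds for every $\xi$. Taking $\tau=\xi=0$ and using \eqref{e:tail} proves both assertions.
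\end{proof}

Write $x_t(s)=z^{-1}(s/\sqrt t)$ for the strength that corresponds to the score $s$.

\begin{coro}\label{c:post}
(1) Uniformly for bounded $s/\sqrt t$, the posterior law of $z(X)$ given $S_t=s$ is within $o(1)$ in total variation of
\[
N\Bigl(\frac{s}{\sqrt t},\frac{1}{2\kappa(x_t(s))\sqrt t}\Bigr).
\]

(2) Uniformly for $x\in K$ and bounded $s/\sqrt t$,
\begin{equation}\label{e:aest}
a_t(x,s)=b(x-x_t(s))+o(t^{-1/4}),\qquad \partial_xa_t(x,s)=b'(x-x_t(s))+o(1).
\end{equation}

(3) Let $\hat U$ be the rank by final score under any tie-break, so that $0\le\hat U-\Pi_T(S_T)\le\pi_T(S_T)$. Under $\PP_x$,
\[
T^{1/4}(\hat U-F(x))\Longrightarrow N\Bigl(0,\frac{p(x)\varphi(z(x))}{2\lambda}\Bigr).
\]
\end{coro}

\begin{proof}
Apply \eqref{e:bayes} with $T=t$, $x_T=x_t(s)$ and $\tau=y=0$. The density converges to $\varphi(\xi)$ and has exponential tails, up to negligible mass. This proves (1).

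For the first part of (2), expand the bounded $C^1$ function $\zeta\mapsto b(x-z^{-1}(\zeta))$ at $s/\sqrt t$. The linear term contributes $o(t^{-1/4})$ because the limiting posterior is centred. The second part holds because $b'$ is bounded and continuous. Part (3) follows from Theorem \ref{t:llt}, since $\hat U=\Phi(S_T/\sqrt T)+O(T^{-1/2})$.
\end{proof}

By (1), no function of the final record estimates strength with error $o(T^{-1/4})$ in probability under the prior. The missing information lies in the order of the wins and losses.

\section{Ranking by running scores}

Fix $\alpha\ge0$, and define
\[
R_T=\sum_{t=1}^Tt^{\alpha-1/2}S_t,\qquad H_T(y)=\PP(R_T\le y).
\]
The rank of a player under this statistic is $H_T(R_T)$. It is obtained by sorting, with no knowledge of $p$ or $b$. The case $\alpha=1/2$ is the cumulative score, which is familiar as a tie-break in chess.

All estimates in this section are uniform in $x\in K$. Write $z=z(x)$ and $\kappa=\kappa(x)$, and put
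\[
e_t(s)=a_t(x,s)+\kappa(s/\sqrt t-z).
\]
This is the error made by linearizing the drift. Adding up the pointwise bounds on $e_t$ would lose too much, so we bound a variance instead.

\begin{lemma}\label{l:var}
Uniformly in $n\le n'\le2n$ and in constants $|c_t|\le1$,
\[
\Var_x\sum_{t=n}^{n'}c_te_t(S_t)=o(n)\qquad(n\to\infty).
\]
\end{lemma}

\begin{proof}
Put $w=n^{1/4}$ and $W_t=\{s:|s-\sqrt tz|\le t^{1/3}\}$. On $W_t$, the function $s\mapsto b(x-x_t(s))$ has derivative $-(\kappa+o(1))/\sqrt t$. By \eqref{e:aest},
\begin{equation}\label{e:osc}
|e_t(s')-e_t(s)|\le\frac{o(1)}{w}\Bigl(1+\frac{|s'-s|}{w}\Bigr)\qquad(s,s'\in W_t).
\end{equation}
For all scores, $|e_t|\le C\sqrt n$. For $n\le j\le n'$, define
\begin{align*}
\Gamma_j(s)&=\E_x\Bigl[\sum_{t=j}^{n'}c_te_t(S_t)\Bigm|S_j=s\Bigr],\\
q_j(s)&=\PP_x\bigl(S_t\notin W_t\text{ for some }t\in[j,n']\mid S_j=s\bigr).
\end{align*}
Theorem \ref{t:conc} gives $\E_xq_j(S_j)\le\omega_n$.

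Start two copies of the chain from $s<s'$ at time $j$. Run them independently until they meet, and together afterwards. Let $D_t\ge0$ be their difference. While they are apart and both lie in $W_t$, its increment $\Delta$ satisfies
\[
\E\Delta\le-\frac{D_t}{Cw^2}+\frac{o(1)}w,\qquad \E\Delta^2\ge1,\qquad|\Delta|\le2,
\]
conditionally on the past. Put $V(d)=d+w(1-e^{-d/w})$. Since $1\le V'\le2$ and $V''=-e^{-d/w}/w$, the conditional mean increment of $V(D_t)$ is at most
\[
\frac1w\Bigl(-\frac{D_t}{Cw}+o(1)-\frac13e^{-D_t/w}\Bigr)\le-\frac1{Cw}\Bigl(1+\frac{D_t}w\Bigr).
\]
So the expected sum of $(1+D_t/w)/w$, up to meeting, exit or time $n'$, is at most $CV(s'-s)\le C(s'-s)$. With \eqref{e:osc}, this gives
\begin{equation}\label{e:lip}
|\Gamma_j(s')-\Gamma_j(s)|\le o(1)|s'-s|+Cn^{3/2}\bigl(q_j(s)+q_j(s')\bigr).
\end{equation}

By orthogonality of martingale differences, the variance in the lemma equals
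\[
\Var_x\Gamma_n(S_n)+\sum_{j=n+1}^{n'}\E_x\Var_x\bigl(\Gamma_j(S_j)\mid S_{j-1}\bigr).
\]
Write each variance as half the mean squared difference of two (conditionally) independent copies, and apply \eqref{e:lip}. The first term is $o(\sqrt n)$, since $\Var_xS_n\le C\sqrt n$. Each other term is $o(1)$, since the two copies of $S_j$ differ by at most $2$.
\end{proof}

\begin{thm}\label{t:eff}
Let $x_T\to x\in\Theta$. Under $\PP_{x_T}$,
\[
\sqrt T\bigl(H_T(R_T)-F(x_T)\bigr)\Longrightarrow N\Bigl(0,\frac{(\alpha+1)^2}{2\alpha+1}\cdot\frac{p(x)^2}{\lambda^2}\Bigr),
\]
and the second moments converge.
\end{thm}

\begin{proof}
As the estimates are uniform, we write $x$ for $x_T$.

(Step 1: fluctuations.) The variables $\zeta_t=S_{t+1}-S_t-a_t(x,S_t)$ are bounded martingale differences with conditional variances $1-a_t^2$. By \eqref{e:aest} and Theorem \ref{t:conc}, $\E_xa_t^2\to0$. The definition of $e_t$ gives
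\[
\kappa(S_t/\sqrt t-z)=\zeta_t+e_t(S_t)-(S_{t+1}-S_t).
\]
Multiply by $t^\alpha$ and sum over $1\le t\le T$. Lemma \ref{l:var}, applied on dyadic blocks, shows that $\sum t^\alpha e_t(S_t)$ has standard deviation $o(T^{\alpha+1/2})$. Summation by parts shows that $\sum t^\alpha(S_{t+1}-S_t)$ has standard deviation $O(T^{\alpha+1/4})$. With $\mu_T(x)=\E_xR_T$, we get
\begin{equation}\label{e:rep}
\kappa(R_T-\mu_T(x))=\sum_{t=1}^Tt^\alpha\zeta_t+o_{L^2}(T^{\alpha+1/2}).
\end{equation}
By the martingale central limit theorem, $(R_T-\mu_T(x))/T^{\alpha+1/2}$ converges in law to a centred normal with variance $1/(\kappa^2(2\alpha+1))$. Its second moment converges too.

(Step 2: dependence on strength.) The derivative in $x$ of the log-likelihood of $(S_0,\dots,S_T)$ is
\[
L_T=\sum_{t<T}\zeta_t\frac{\partial_xa_t}{1-a_t^2}.
\]
By (A2) and Jensen's inequality, $(\partial_xa_t)^2\le C(1-a_t^2)$. Hence $(1-a_t^2)\bigl(\partial_xa_t/(1-a_t^2)-\lambda\bigr)^2$ is bounded, and by \eqref{e:aest} it tends to zero in probability. Therefore $L_T=\lambda\sum_{t<T}\zeta_t+o_{L^2}(\sqrt T)$. Combining this with \eqref{e:rep} gives
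\begin{equation}\label{e:mu}
\mu_T'(x)=\operatorname{Cov}_x(R_T,L_T)=(1+o(1))\frac{\lambda T^{\alpha+1}}{\kappa(\alpha+1)}.
\end{equation}

(Step 3: ranks.) Put $v=(\alpha+1)/(\lambda\sqrt{2\alpha+1})$. Fix $h$, and let $y=\mu_T(x+h/\sqrt T)$. Steps 1 and 2 give, for every $h'$,
\begin{equation}\label{e:loc}
\PP_{x+h'/\sqrt T}(R_T\le y)\to\Phi((h-h')/v).
\end{equation}
We also have
\[
\sqrt T(H_T(y)-F(x))=\int p(x+h'/\sqrt T)\bigl[\PP_{x+h'/\sqrt T}(R_T\le y)-\mathbf 1\{h'<0\}\bigr]\dif h'.
\]
Fix a small $\eta>0$. For $|h'|\le\eta\sqrt T$, Chebyshev's inequality and \eqref{e:mu} bound the bracket in absolute value by $C_h/(1+h'^2)$. For larger $|h'|$ the bracket is $O(1/T)$ by Lemma \ref{l:basic}(2), so this range contributes $O(T^{-1/2})$. By dominated convergence,
\begin{equation}\label{e:H}
\sqrt T(H_T(y)-F(x))\to p(x)\int\bigl[\Phi((h-h')/v)-\mathbf 1\{h'<0\}\bigr]\dif h'=p(x)h.
\end{equation}
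Since $H_T$ is monotone, \eqref{e:H} and \eqref{e:loc} with $h'=0$ prove convergence in law.

The same bounds with $h=0$ give $|H_T(\mu_T(x'))-F(x')|\le C/\sqrt T$ for $|x'-x|\le\eta$. By \eqref{e:mu},
\[
\sqrt T|H_T(R_T)-F(x)|\le C\bigl(1+|R_T-\mu_T(x)|/T^{\alpha+1/2}\bigr).
\]
The square of the right side is uniformly integrable by Step 1, so the second moments converge.
\end{proof}

\section{Limit laws in the finite case}

We now replace (A3) by the following assumption.

(A3') There are $N$ players. In each round, every score group is paired by a uniformly random matching, with one player left over if its size is odd. The results of at most $\sqrt N$ players per round, including those left over, may be set arbitrarily.

The last clause leaves room for byes and for occasional changes of pairing. We compare this tournament with a chain whose opponents have almost the posterior law.

\begin{lemma}\label{l:stab}
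For each $T$, let $\nu_{t,s}$, $t\le T$, be probability measures on $\Theta$. Define $(X,S_t)$ as in (A3), but with $a_t(x,s)=\int b(x-x')\nu_{t,s}(\mathrm dx')$. Suppose that
\begin{equation}\label{e:adm}
\max_{t\le T}\sum_s\PP(S_t=s)\sup_y\bigl|\nu_{t,s}(-\infty,y]-\PP(X\le y\mid S_t=s)\bigr|\le\omega_T.
\end{equation}
Then Theorems \ref{t:llt} and \ref{t:eff} remain true.
\end{lemma}

\begin{proof}
We check each use of \eqref{e:drift}. Lemma \ref{l:basic}(2) and the bounds $|a_t|<1$ and $(\partial_xa_t)^2\le C(1-a_t^2)$ hold for arbitrary measures $\nu_{t,s}$.

Since $b$ is monotone and bounded, $a_t$ differs from the right side of \eqref{e:drift} by at most twice the supremum in \eqref{e:adm}. So for $t\le T$ the law of $S_t$ is within a negligible distance of the binomial law, for which we keep the notation $\pi_t,\Pi_t$. In Section 3, this adds a negligible error to \eqref{e:step}, to the bound at time $t_0$, and to the last identity in the proof of Theorem \ref{t:conc}. Adding $(t-t_0+1)\omega_T$ to $B_t$ absorbs the first two, and the third is harmless. Errors negligible in $T$ are also negligible in $t\le T$, so Theorem \ref{t:conc} holds uniformly at all those times.

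In Sections 4 and 5, the remaining uses of \eqref{e:drift} have $s/\sqrt t$ bounded. There $\pi_t(s)\ge t^{-1/2}/C$, so \eqref{e:drift} holds up to a negligible error. Also $\nu_{t,s}$ concentrates at $x_t(s)$ with the posterior, which gives the second part of \eqref{e:aest}. The rest of the arguments is unchanged.
\end{proof}

Let $X_l$ be the strength of player $l$. Let $U_l$, $\hat U_l$ and $\hat U_l^{R}$ be his ranks by strength, by $S_T$ and by $R_T$. Ranks are counted from the bottom and divided by $N$, and ties are broken arbitrarily.

\begin{thm}\label{t:fin}
Assume (A1), (A2) and (A3'). Let $T\to\infty$ with $\log T/\log N\to0$. Then the empirical distributions, over the $N$ players, of
\[
\bigl(X_l,\,T^{1/4}(\hat U_l-U_l)\bigr)\qquad\text{and}\qquad\bigl(X_l,\,T^{1/2}(\hat U_l^R-U_l)\bigr)
\]
converge weakly in probability to the laws of
\[
\Bigl(X,\sqrt{\frac{p(X)\varphi(z(X))}{2\lambda}}\,Z\Bigr)\qquad\text{and}\qquad\Bigl(X,\frac{(\alpha+1)p(X)}{\lambda\sqrt{2\alpha+1}}\,Z\Bigr),
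\]
respectively, where $X\sim F$ and $Z\sim N(0,1)$ are independent.
\end{thm}

\begin{proof}
Let $\nu_{t,s}$ be the empirical law of the strengths in score group $s$ at time $t$, or $F$ if the group is empty. Given the whole tournament, these measures define an auxiliary chain as in Lemma \ref{l:stab}.

Split $\Theta$ into $B=\lceil N^{1/4}\rceil$ intervals of equal $F$-mass, and choose a point $x_i$ in each. Define $\tilde R_t$ like $R_t$, with the weights rounded to multiples of $T^{-2}$, so that $|\tilde R_T-R_T|\le1$. The \emph{type} of a player at time $t$ consists of his interval, $S_t$ and $\tilde R_t$. There are at most $BT^C$ types. Let $d_t$ be the $\ell^1$ distance between the empirical and auxiliary laws of the type. Then $\E d_0\le BN^{-1/2}$.

Let $\mathcal K_t$ be the Markov kernel on types that uses the mean step $a_t(x_i,s)$. For each $s$, the oscillations of the monotone function $a_t(\cdot,s)$ on the intervals sum to at most $2$. Hence one step of the auxiliary law differs from one step of $\mathcal K_t$ by at most $CT/B$ in $\ell^1$.

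For the tournament, condition on the past and consider a group of size $n$, before any results are altered. Count a left-over player as losing. Player $l$ wins with probability $(1+a_t(X_l,s))/2+O(1/n)$. The results of two players have covariance $O(1/n)$. Indeed, they meet with probability $O(1/n)$, and their opponents are within $O(1/n)$ in total variation of independent uniform draws from the group. So the number of winners of each type has variance $O(N)$. The alterations change the empirical law by $O(N^{-1/2})$, and the largest empirical mass of an interval has expectation at most $1/B+N^{-1/2}$.

It follows that one step of the empirical law differs from one step of $\mathcal K_t$ by at most $CT/B+CBT^CN^{-1/2}$ in expected $\ell^1$ norm. Since $\mathcal K_t$ is a contraction in $\ell^1$,
\[
\E d_{t+1}\le\E d_t+CT^CN^{-1/4}.
\]
Therefore $\max_{t\le T}d_t\le N^{-1/8}$ with probability tending to one. On this event the left side of \eqref{e:adm} is at most $CT(N^{-1/8}+1/B)$, which is negligible in $T$. So Lemma \ref{l:stab} applies.

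On the same event, couple a uniformly chosen player $l$ with the auxiliary chain so that their types at time $T$ agree, except with negligible probability. Then, in terms of the auxiliary variables,
\begin{gather*}
|F(X_l)-F(X)|\le1/B,\qquad \hat U_l=\Phi(S_T/\sqrt T)+O(T^{-1/2}),\\
H_T(R_T-5)-\omega_T\le\hat U_l^R\le H_T(R_T+5)+\omega_T.
\end{gather*}
Also $\max_l|U_l-F(X_l)|=O_P(N^{-1/2})$. Bounded shifts of $y$ do not affect \eqref{e:H}, by \eqref{e:mu} and the monotonicity of $H_T$. The result follows by integrating Theorems \ref{t:llt} and \ref{t:eff} over $x$.
\end{proof}

\section{Applications}

\subsection{Prediction in $m$-$n$ arenas}

We return to (A3). The result of a run in an $m$-$n$ arena is determined by its \emph{margin} $Y$, the final number of wins minus losses.

\begin{coro}
Let $n_0=\min(m,n)\to\infty$. Uniformly for $x\in K$, the law of $Y$ under $\PP_x$ is within $o(1)$ in total variation of
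\[
N\bigl(\sqrt{2n_0}\,z(x),\ \sigma_{2n_0}(x)^2\bigr)
\]
rounded to an integer. Without fluctuations, $Y-\sqrt{2n_0}\,z(x)$ is bounded in probability.
\end{coro}

\begin{proof}
The margin $m-n$ is impossible. A margin $d<m-n$ ends with a loss, and
\[
\PP_x(Y=d)=\tfrac12\bigl(1-a_t(x,d+1)\bigr)p_t(d+1|x),\qquad t=2n+d-1.
\]
The case $d>m-n$ is symmetric. In both cases $|t-2n_0|\le|d|+1$. For $d=\sqrt{2n_0}\,z(x)+O(n_0^{1/4})$ we have $a_t\to0$ and $\sqrt t=\sqrt{2n_0}+O(1)$. Theorem \ref{t:llt} gives the normal probabilities in this range, apart from the one excluded value, and the first assertion follows. For the second, bound $p_t$ by Theorem \ref{t:conc} and sum over $d$.
\end{proof}

For large arenas this solves the prediction problem left in \cite{ZS}. It also shows how to detect fluctuations. With standard normal strengths and coefficient $\rho>0$, the margins of two independent runs of one player satisfy $(Y_1-Y_2)^2/\sqrt{\pi n_0}\Rightarrow\rho\chi_1^2$, whatever his strength. Without fluctuations, $Y_1-Y_2$ is bounded in probability.

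\subsection{The information bound}

In the Thurstone and Bradley--Terry models, $\iota$ is largest at $0$, where it equals $\lambda^2$. Suppose that a player meets $T$ opponents of known strength, chosen by any adaptive rule. The Fisher information about his strength is then at most $T\lambda^2$. For any estimate $\hat U$, and any smooth prior density $w$ with compact support in $\Theta$, the van Trees inequality \cite{GL} states that
\[
\int\E_x(\hat U-F(x))^2w(x)\dif x\ge\frac{(\int pw)^2}{T\lambda^2+\int w'^2/w}.
\]
Hence, on every neighbourhood of $x$, the largest mean squared error is at least $(1-o(1))p(x)^2/(\lambda^2T)$. By Theorem \ref{t:eff}, Swiss pairing with ranking by $\sum S_t/\sqrt t$ attains this bound as the neighbourhood shrinks. The cumulative score has efficiency $8/9$.

\subsection{Comparison with random pairing}

Under random pairing, the score given $X=x$ is a random walk with mean step $\bar b(x)=\E b(x-X)$. Step 3 of the proof of Theorem \ref{t:eff} applies to it, and gives a rank error with asymptotic variance $p(x)^2(1-\bar b(x)^2)/(T\bar b'(x)^2)$. Table 1 compares the four procedures.

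\begin{table}[ht]
\centering
\caption{Median player, standard normal strengths, coefficient of fluctuations $\rho$}
\begin{tabular}{lll}
\toprule
Pairing & Ranking statistic & Asymptotic variance of the rank\\
\midrule
Swiss & $S_T$, with any tie-break & $\rho/(4\sqrt{2\pi T})$\\
Random & $S_T$ & $(1+\rho^2)/(4T)$\\
Swiss & $\sum S_t$ & $9\rho^2/(32T)$\\
Swiss & $\sum S_t/\sqrt t$ & $\rho^2/(4T)$\\
\bottomrule
\end{tabular}
\end{table}

The first two entries are equal at $T=2\pi(\rho+1/\rho)^2\ge8\pi$. These are leading terms only, but they suggest why simulations with about ten rounds can favour the usual Swiss standings.

\section{Conclusions}

In a long arena with fluctuations, Swiss pairing produces games that are as informative as possible in the two classical models. The final record discards almost all of this information and ranks players with error of order $T^{-1/4}$. A weighted sum of running scores recovers it to first order, without any model of the game.

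Our results are asymptotic, and the local limit theorem comes with no rate. They concern fixed quantiles of the population and do not describe the winner. We have also assumed constant strengths, no draws, and random pairing within score groups. Extensions to seeded pairings and to games among three or more players remain open.

\section*{Appendix A: Proof of Theorem \ref{t:liou}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}
Here constants depend only on the constant in (L1). Put $g(\xi,y)=\varphi(y-\xi)$ and $u=m-y$. By (L1), $|u|\le C$. We show that a weighted relative entropy of $f$ with respect to $g$ decays exponentially. Since it is bounded on $(-\infty,0]$, it must vanish.

(Step 1: regularity.) The flux $(\xi-m)f$ is bounded by $Ce^{-|y-\xi|/C}$. Duhamel's formula for the heat equation on a unit time interval shows that $f$ is H\"older continuous in $y$, with local norms obeying a bound of the same form. Integrating in $\xi$ gives the same regularity for $u$, uniformly in $y$. Each repetition gains a fixed fraction of a derivative and costs a factor $1+|y-\xi|$. So $f$ is a classical solution, and $|\partial_yf|+|\partial_y^2f|\le Ce^{-|y-\xi|/C}$.

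The strong maximum principle gives $f>0$. Nonnegativity and Taylor's formula give
\[
(\partial_yf)^2/f\le C\sup_{|y'-y|\le1}(f+|\partial_y^2f|)\le Ce^{-|y-\xi|/C}.
\]
These bounds justify the integrations by parts below, performed first with a cutoff in $y$. Define
\[
h=\partial_y\log(f/g)+u,\qquad D(\xi)^2=\int h^2f\dif y.
\]
Then (L3) and (L1) give
\begin{equation}\label{a:eq}
2\partial_\tau f=\partial_y(hf),\qquad\int hf\dif\xi=0.
\end{equation}

Let $\chi(y)=e^{-\nu|y|}$, where $\nu>0$ will be small, and let $\|\cdot\|$ be the norm of $L^2(\mathbb R,\chi)$. The constants below do not depend on small $\nu$. We shall use
\begin{equation}\label{a:chi}
|\chi(\xi)-\chi(y)|\le\nu|\xi-y|e^{\nu|\xi-y|}\sqrt{\chi(\xi)\chi(y)}.
\end{equation}
Steps 2 to 4 prove that, at each fixed time,
\begin{equation}\label{a:key}
\|u\|\le C\|D\|.
\end{equation}

(Step 2: a comparison density.) Choose $V$ with $V'=u$. Let $\tilde f(\xi,y)=g(\xi,y)e^{-V(y)}/\mathcal Z(\xi)$, normalized so that $\int\tilde f\dif y=1$. Then
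\begin{equation}\label{a:two}
C^{-1}e^{-C|y-\xi|}g\le\tilde f\le Ce^{C|y-\xi|}g.
\end{equation}
Mollifying on a large fixed scale writes $V$ as a bounded function plus one with second derivative in $[-\frac12,\frac12]$. A density whose potential is a bounded perturbation of a uniformly convex function satisfies a Poincar\'e inequality, with a constant depending only on these bounds \cite{BGL}. So $\tilde f(\xi,\cdot)$ satisfies one uniformly in $\xi$.

If a density $q$ satisfies a Poincar\'e inequality and $q_1$ is another density, applying the inequality to $\sqrt{q_1/q}$ gives
\begin{equation}\label{a:poi}
\int(\sqrt{q_1}-\sqrt q)^2\le2\Var_q\sqrt{q_1/q}\le C\int\bigl(\partial_y\log(q_1/q)\bigr)^2q_1.
\end{equation}
Since $\partial_y\log(f/\tilde f)=h$, we obtain
\begin{equation}\label{a:hel}
\int\bigl(f^{1/2}-\tilde f^{1/2}\bigr)^2\dif y\le CD(\xi)^2.
\end{equation}

(Step 3: the oscillation of $u$.) Define the local mean and variance
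\[
w(\xi)=\int u\tilde f\dif y,\qquad k(\xi)^2=\int(u(y)-w(\xi))^2\tilde f\dif y.
\]
Integration by parts gives $\int(y-\xi)\tilde f\dif y=-w$. It follows that $\partial_\xi\log\tilde f=y-\xi+w$. Thus
\begin{equation}\label{a:w}
|w'|=\Bigl|\int(u-w)(y-\xi+w)\tilde f\dif y\Bigr|\le Ck,
\end{equation}
and $\int(y-\xi+w)\tilde f\dif\xi=0$. Also $\int(u+y-\xi)f\dif\xi=0$ by the definition of $u$. Therefore
\[
Q(y):=\int(u-w)\tilde f\dif\xi=\int(u+y-\xi)(\tilde f-f)\dif\xi.
\]
Cauchy--Schwarz, (L1) and \eqref{a:two} give
\[
Q(y)^2\le C\int e^{-\nu|y-\xi|}\bigl(f^{1/2}-\tilde f^{1/2}\bigr)^2\dif\xi.
\]
As $\chi(y)e^{-\nu|y-\xi|}\le\chi(\xi)$, \eqref{a:hel} yields $\|Q\|\le C\|D\|$. Using $\int(u-w)\tilde f\dif y=0$ and then \eqref{a:chi}, we find
\begin{equation}\label{a:k}
\begin{split}
\|k\|^2&=\int\chi uQ\dif y+\iint(\chi(\xi)-\chi(y))\,u\,(u-w)\tilde f\\
&\le C\|u\|\|D\|+C\nu\|u\|\|k\|.
\end{split}
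\end{equation}

(Step 4: the mean of $u$.) Fix $r$, and put
\[
j_r=\mathbf 1\{y<r<\xi\}-\mathbf 1\{\xi<r<y\},\qquad g_r(\xi,y)=\varphi(y-\xi+w(r)).
\]
Direct integration gives $\iint j_rg_r=w(r)$. By (L2), $w(r)=\iint j_r(g_r-f)$. Since $\partial_y\log(\tilde f/g_r)=w(r)-u$, inequality \eqref{a:poi} gives
\[
\int\bigl(\tilde f^{1/2}-g_r^{1/2}\bigr)^2\dif y\le C\bigl(k(\xi)^2+(w(\xi)-w(r))^2\bigr).
\]
Where $j_r\ne0$ we have $|y-\xi|\ge|\xi-r|$, and both $f$ and $g_r$ have exponential tails. So Cauchy--Schwarz, \eqref{a:hel} and \eqref{a:w} give
\begin{align*}
|w(r)|&\le C\int e^{-|\xi-r|/C}\bigl(D(\xi)+k(\xi)+|w(\xi)-w(r)|\bigr)\dif\xi\\
&\le C\int e^{-|\xi-r|/C}\bigl(D(\xi)+k(\xi)\bigr)\dif\xi.
\end{align*}
For small $\nu$, Young's convolution inequality yields $\|w\|\le C(\|D\|+\|k\|)$. The lower bound in \eqref{a:two} gives
\[
\|u\|^2\le C\iint\chi(\xi)u^2\tilde f=C(\|k\|^2+\|w\|^2).
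\]
Combining these bounds with \eqref{a:k}, we get
\[
\|u\|^2\le C\|D\|^2+C\|u\|\|D\|+C\nu^2\|u\|^2.
\]
All the norms are finite, so \eqref{a:key} follows when $\nu$ is small.

(Step 5: entropy.) Let $\mathcal H(\tau)=\iint\chi(\xi)f\log(f/g)$. By (L1), $0\le\mathcal H\le C/\nu$. From \eqref{a:eq},
\[
2\mathcal H'=-\iint\chi(\xi)h(h-u)f=-\|D\|^2+\iint(\chi(\xi)-\chi(y))uhf.
\]
By \eqref{a:chi} and \eqref{a:key}, the last term is at most $C\nu\|D\|^2$. Fix $\nu$ so small that $\mathcal H'\le-\|D\|^2/4$.

The Gaussian logarithmic Sobolev inequality \cite{BGL} states that
\[
\int f\log(f/g)\dif y\le\frac12\int\bigl(\partial_y\log(f/g)\bigr)^2f\dif y=\frac12\int(h-u)^2f\dif y.
\]
With \eqref{a:key}, it gives $\mathcal H\le\|D\|^2+C\|u\|^2\le C\|D\|^2$. Hence $\mathcal H'\le-\mathcal H/C$, and
\[
\mathcal H(\tau)\le e^{-(\tau-\tau')/C}\,C/\nu\qquad(\tau'<\tau).
\]
Letting $\tau'\to-\infty$ gives $\mathcal H\equiv0$, so $f=g$ for almost every $\xi$.
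\end{proof}

\end{document}
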